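\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\SUB}{\texttt{SUBSET}}
\newcommand{\dom}{\trianglelefteq}

\title{Random Proxy Choice and the Borda Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Harding's model of transitive proxy voting, a voter can make an alternative lose by expressing more support for it, because doing so changes her proxy. This paper asks whether voters can avoid the problem by ranking their proxies at random. It studies the \SUB{} mechanism and scoring rules with a fixed tie-breaking order, for three or more alternatives.

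There are three main results. First, suppose the electorate contains a panel with two voters for each ranking. Under the Borda count, if voters choose independently and uniformly among compatible panel members, extra support never lowers an alternative's probability of winning. For every other scoring rule, in a sufficiently large electorate, no distribution of proxy choices achieves this. Second, the positive half rests on a strengthening of the XYZ inequality: in a uniformly random linear extension of a partial order, conditioning on $x\succ y$ stochastically increases the whole vector of margins of $x$ over the other alternatives. Third, if votes are split equally instead of being assigned at random, a scoring rule on $m$ alternatives with successive score gaps $d_k$ is monotone for all electorates exactly when $kd_k$ is non-decreasing and $(m-k)d_k$ is non-increasing.
\end{abstract}

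\section{Introduction}

Transitive proxy voting lets a voter who has not made up her mind hand her vote to someone who has. In the model of \citet{Harding}, each voter $i$ submits a partial order $P_i$ over the alternatives and a ranking $S_i$ of the voters. Under Harding's \SUB{} mechanism, the vote goes to the highest-ranked voter who accepts every comparison in $P_i$. So the ballot eventually cast on a voter's behalf never contradicts her.

It may still work against her. Suppose I have no opinions about $a$, $b$ and $c$, and that my first choice of proxy votes $b\succ a\succ c$. I then decide that $a$ is better than $b$. This disqualifies my proxy, and my vote passes to my second choice, who votes $c\succ a\succ b$. If the race is between $a$ and $c$, my new support for $a$ may hand the election to $c$. Harding's Theorem~3 shows that, with three alternatives and at least fourteen voters, every scoring rule suffers from a failure of this kind, under \SUB{} and under a broad class of other mechanisms.

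The example needs an unlucky ranking of proxies. Harding's monotonicity axioms quantify over all such rankings, but the ranking is the voter's to choose, and she might choose it by lot. This suggests a question. \emph{For which scoring rules can voters rank their proxies, possibly at random, so that supporting an alternative never reduces its chance of winning?}

Some assumption on the supply of proxies is needed; I show that without one the answer, in large electorates, is `none'. I assume that each ranking of the alternatives is held by two designated voters, who together form a \emph{panel}. The answer in large electorates is then the Borda count and no other scoring rule. Under Borda it is enough to choose uniformly among the compatible panel members. A voter can even put a favourite panel member first with certainty, provided she orders the others suitably. Under any other scoring rule nothing works, even if voters correlate their choices and delegate outside the panel.

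Section~\ref{related} discusses earlier work. Section~\ref{model} adds lotteries to Harding's model and shows that they cannot make Borda monotone at all profiles. Section~\ref{extensions} proves the correlation inequality on which the positive result depends (Theorem~\ref{margins}). Section~\ref{borda} characterises the Borda count (Theorem~\ref{main}). Section~\ref{split} determines which scoring rules are monotone when a voter divides her vote equally among the compatible panel members (Theorem~\ref{cone}); this class is strictly larger.

\section{Related Work}\label{related}

\subsection{Liquid Democracy}

The closest work is \citet{Harding}, from which I take the model, the \SUB{} mechanism and the two forms of monotonicity. The panel is her `uniform voter addition', applied twice. She also mentions in a footnote that a voter's default ballot might be a random extension of her partial order, but does not study the consequences. A fixed body of delegates appears in \citet{Abramowitz}. \citet{Utke} use fractional delegation to escape a different impossibility result, which concerns anonymity and copy-robustness of delegation rules and does not involve voters' views on the alternatives.

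\subsection{Scoring Partial Ballots}

\citet{Bachrach} study the complexity of computing winning probabilities when ballots are completed uniformly at random. Averaging scores over completions, as I do in Section~\ref{split}, is considered by \citet{Ackerman} and \citet{Ping}. \citet{Cullinan} extend the Borda count to partial orders by counting the alternatives above and below each alternative. Monotonicity is easy to check for their rule, since a new comparison changes only two scores. In a proxy vote a complete ballot has to be cast, and a new comparison can change every score.

\subsection{Correlation in Linear Extensions}

The XYZ inequality of \citet{Shepp} says that the events $x\succ y$ and $x\succ z$ are non-negatively correlated in a uniformly random linear extension of any partial order. Shepp's method also controls expected positions \citep{Winkler}; see \citet{ChanPak} for a survey. These statements do not settle my question. Given the other ballots, $x$ wins a Borda election when it is ranked sufficiently far ahead of each rival simultaneously, so I need the joint distribution of the differences in position.

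The starting point of my proof, conditioning on the set of alternatives below $x$, goes back to \citet{Fishburn}, whose inequality I use throughout. That inequality has recently been used to study heights in linear extensions by \citet{AiresKahn} and \citet{Haqi}, and \citet{Virtanen} couples the sets preceding an element at different positions. The combination of deleting a maximal element, recursing, and applying the FKG inequality also appears in a recent preprint on balance constants.\footnote{\emph{A gap above one third in the balance constants of finite posets}, arXiv:2612.27594.} I claim no novelty for these ingredients. To my knowledge, the three theorems below are new.

\section{Introducing the Model}\label{model}

\subsection{Notation}

There is a set $A$ of $m\geq 3$ alternatives and a set $N$ of $n$ voters. Partial orders are strict, and are treated as sets of edges $a\succ b$. A \emph{ranking} is a linear order, written from best to worst as a string such as $abc$. The position of $a$ in a ranking $L$ is $r_L(a)$, with the top position numbered $1$.

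Fix a partial order $P$ on $A$. An \emph{extension} of $X\subseteq A$ is a ranking of $X$ which contains the restriction of $P$ to $X$; for $X=A$, I also call it an extension of $P$. I write $e(X)$ for the number of extensions of $X$, with $e(\emptyset)=1$, and $[X]$ for a uniformly random one. A \emph{down-set} is a set containing everything that $P$ places below any of its members, and an \emph{up-set} is the complement of a down-set. I abbreviate $X\cup\{w\}$ and $X\setminus\{w\}$ to $X+w$ and $X-w$.

A \emph{scoring rule} $f$ is given by numbers $s_1\geq\dots\geq s_m$ with $s_1>s_m$. A ballot awards $s_k$ points to the alternative in position $k$, and the highest total wins. Ties are broken by a fixed priority order on $A$. The \emph{gaps} of the rule are $d_k=s_k-s_{k+1}$, for $1\leq k\leq m-1$. The rule is the \emph{Borda count} if all its gaps are equal.

\subsection{Proxy Votes}

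Each voter $i$ submits a partial order $P_i$ on $A$ and a linear order $S_i$ on $N$. Call her \emph{decided} if $P_i$ is a ranking; she then casts it. Otherwise her \emph{permitted proxies} under \SUB{} are the voters $j\neq i$ with $P_i\subseteq P_j$. She delegates to the first of these in $S_i$, and her ballot is whichever ballot that voter ends up with. The rule $f$ is applied to the resulting $n$ ballots.

Harding also has voters submit default ballots, for use when there is no permitted proxy or when delegations form a cycle. Neither situation arises in any argument below, so I fix any convention for them and omit them from the notation.

\begin{definition}[Improvement]
A profile $\bP'$ is an \emph{$x$-improvement} of $\bP=(P_1,\dots,P_n)$ if it results from one voter adding a single edge $x\succ y$ or deleting a single edge $y\succ x$, her new relation again being a partial order.
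\end{definition}

\begin{definition}[Proxy Choice Lottery]
A \emph{proxy choice lottery} $\sigma$ is a probability distribution over the profiles $\bS=(S_1,\dots,S_n)$. It \emph{makes $f$ monotone at $\bP$} if, for every $x\in A$ and every $x$-improvement $\bP'$ of $\bP$,
\[
\Pr_{\bS\sim\sigma}\big(x\text{ wins at }(\bP',\bS)\big)\;\geq\;\Pr_{\bS\sim\sigma}\big(x\text{ wins at }(\bP,\bS)\big).
\]
\end{definition}

The lottery is held fixed when preferences change, as $\bS$ is in Harding's definitions. Her addition and deletion monotonicity together ask that \emph{every} lottery make $f$ monotone at every profile. Asking only for \emph{some} lottery is not yet enough to help the Borda count.

\begin{proposition}\label{nopanel}
If $n\geq 7$, no proxy choice lottery makes the Borda count monotone at every profile.
\end{proposition}

\begin{proof}
Let $a$ have the highest priority, and pick two other alternatives $b,c$. All voters will place the remaining alternatives beneath these three in a fixed order, so we can ignore them and use the scores $(2,1,0)$. Choose distinct voters $i,j,k$ such that $j$ precedes $k$ in $S_i$ with positive probability. Let
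\[
P_i=\{a\succ b,\ c\succ b\},\qquad P_j=\{c\succ a,\ c\succ b\},\qquad P_k=acb.
\]
Two further voters submit $cba$ and $abc$. If $n$ is even, three more submit $abc$, $bca$ and $bca$. The rest are divided equally between $abc$ and $cba$, and cancel out.

Whatever $\bS$ is, $i$'s ballot is $acb$ and $j$'s is $cba$. The totals of $(a,b,c)$ are $(6,3,6)$ for odd $n$ and $(8,8,8)$ for even $n$, so $a$ wins with certainty. Now let $j$ add $a\succ b$, so that she casts $cab$. Whenever $j$ precedes $k$ in $S_i$, voter $i$ follows her, and $c$ finishes one point ahead of $a$.
\end{proof}

\subsection{Examples of Proxy Choice Lotteries}

I therefore restrict attention to profiles with a dependable supply of proxies.

\begin{definition}[Panel]
The \emph{panel} is a fixed set of $2\cdot m!$ voters, in which two voters (\emph{twins}) are assigned to each ranking. The remaining voters are \emph{ordinary}. A \emph{panel profile} is a profile in which every panel member submits her assigned ranking.
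\end{definition}

Ordinary voters may submit any partial orders. The panel's own ballots give every alternative the same number of points. Note that monotonicity at a panel profile covers improvements made by panel members too; this is the reason for having twins.

A \emph{list} is a linear order on the $m!$ rankings. A voter turns a list into an order $S_i$ by placing the pairs of twins in the order of the list, followed by the ordinary voters. I will use two kinds of random list.

\begin{definition}[Uniform List]
The \emph{uniform list} puts the rankings in uniformly random order.
\end{definition}

\begin{definition}[Loyal List]
Fix a favourite ranking $F$. Given a ranking $L$, let $p_1$ be the top alternative of $F$, and let $p_{t+1}$ be the $F$-best alternative among those below $p_t$ in $L$, continuing until the bottom of $L$ is reached. The \emph{key} of $L$ is $(r_L(p_1),r_L(p_2),\dots)$. The \emph{$F$-loyal list} puts the rankings in increasing lexicographic order of key, and orders those with equal keys uniformly at random.
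\end{definition}

Only $F$ has the least key $(1,2,\dots,m)$. So a loyal voter's ballot is $F$ whenever $F$ is compatible with her views. For $F=abc$, the list begins $abc$, $acb$, continues with $bac$ and $cab$ in random order, and ends with $bca$ and $cba$ in random order.

\section{Properties of Random Extensions}\label{extensions}

At a panel profile, the ballot of a voter who uses the uniform list is a uniformly random extension of her partial order. This section examines how that ballot responds to a new comparison. A partial order $P$ on $A$ is fixed throughout, and nothing in the section requires $m\geq3$.

\subsection{Two Known Inequalities}

\paragraph{The FKG inequality \citep{FKG}.} Let $\mathcal B$ be a finite family of sets closed under union and intersection. Let $\mu$ be a probability distribution on $\mathcal B$ such that $\mu(B\cup C)\mu(B\cap C)\geq\mu(B)\mu(C)$ for all $B,C\in\mathcal B$. Then any two real functions on $\mathcal B$ which are non-decreasing under inclusion have non-negative covariance.

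\paragraph{Fishburn's inequality \citep{Fishburn}.} If $X$ and $Y$ are both down-sets, or both up-sets, then
\begin{equation}\label{fishburn}
\frac{e(X\cup Y)\,e(X\cap Y)}{e(X)\,e(Y)}\;\geq\;\frac{|X\cup Y|!\;|X\cap Y|!}{|X|!\;|Y|!}\;\geq\;1 .
\end{equation}

Let $\pi_X(v)$ be the probability that $v$ comes first in $[X]$. This is $e(X-v)/e(X)$ if $v$ is maximal in $X$, and $0$ otherwise. Given that $v$ comes first, the rest of $[X]$ is distributed as $[X-v]$. If $w$ is maximal in $X$ and $v\in X-w$, then
\begin{equation}\label{rates}
|X|\,\pi_X(v)\;\leq\;(|X|-1)\,\pi_{X-w}(v).
\end{equation}
This is trivial unless $v$ is maximal in $X$. In that case it is \eqref{fishburn} for the down-sets $X-v$ and $X-w$ of the order restricted to $X$.

\subsection{An Inequality for Margins}

\begin{definition}[Margin Dominance]
The \emph{margin vector} of $x$ in a ranking $L$ is $\delta_x(L)=(r_L(z)-r_L(x))_{z\neq x}$. For random rankings $L,L'$ of the same set, write $L\dom_x L'$ if
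\[
\E\,\varphi(\delta_x(L))\leq\E\,\varphi(\delta_x(L'))
\]
for every real function $\varphi$ which is non-decreasing in each coordinate.
\end{definition}

The margin vector records the lead in Borda points that a ballot gives $x$ over each rival. The relation $\dom_x$ is transitive. It holds whenever $L$ and $L'$ can be coupled, that is, realised on one probability space, so that $\delta_x(L)\leq\delta_x(L')$ in every coordinate.

Fix $x\in A$, and let $B(L)$ be the set of alternatives below $x$ in $L$. Call an event \emph{favourable to $x$} if it has the form $B(L)\in\mathcal U$, where $\mathcal U$ is a family of subsets of $A-x$ closed under taking supersets. Examples are `$x$ is above $y$', `$x$ is first' and `$x$ is not last'.

\begin{theorem}\label{margins}
Let $L$ be a uniformly random extension of $P$. Let $L^+$ be $L$ conditioned on an event favourable to $x$, and let $L^-$ be $L$ conditioned on its complement. Then
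\[
L^-\dom_x L\dom_x L^+,
\]
each comparison holding whenever its conditioning event has positive probability.
\end{theorem}

The XYZ inequality is the case in which the event is `$x$ is above $y$' and $\varphi$ indicates that one coordinate is positive. The proof uses two lemmas. The first reduces the problem to moving a single alternative past $x$.

Let $\mathcal B$ be the set of possible values of $B(L)$. It consists of the sets $B\subseteq A-x$ for which $B$ and $B+x$ are both down-sets. Write $\overline B=(A-x)\setminus B$. Given $B(L)=B$, the ranking $L$ is distributed as the string $[\overline B]\,x\,[B]$, with independent parts. Note that if $w\notin B$ and $B,B+w\in\mathcal B$, then $w$ is maximal in $B+w$ and minimal in $\overline B$.

\begin{lemma}\label{step}
Let $\theta$ be a real function on rankings, and put $\Theta(B)=\E(\theta(L)\mid B(L)=B)$. Suppose $\Theta(B)\leq\Theta(B+w)$ whenever $B,B+w\in\mathcal B$. Then, in the notation of Theorem~\ref{margins}, $\E\,\theta(L^-)\leq\E\,\theta(L)\leq\E\,\theta(L^+)$.
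\end{lemma}

\begin{proof}
The family $\mathcal B$ is closed under union and intersection. The probability of $B$ is proportional to $e(B)e(\overline B)$. Applying \eqref{fishburn} to the down-sets $B,C$ and to the up-sets $\overline B,\overline C$ shows that this distribution satisfies the hypothesis of the FKG inequality.

If $B\subsetneq C$ lie in $\mathcal B$ and $w$ is minimal in $C\setminus B$, then $B+w\in\mathcal B$. So we can pass from $B$ to $C$ one alternative at a time within $\mathcal B$, and $\Theta$ is non-decreasing. The FKG inequality, applied to $\Theta$ and the indicator of $\mathcal U$, gives both conclusions.
\end{proof}

The second lemma says that a maximal alternative can be removed from a random extension without any other alternative moving further from the top.

\begin{lemma}\label{coupling}
If $w$ is maximal in $X$, then $[X]$ and $[X-w]$ can be coupled so that no $z\neq w$ has more alternatives above it in $[X-w]$ than in $[X]$. If $w$ is minimal in $X$, the same holds with `below' in place of `above'.
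\end{lemma}

\begin{proof}
The second statement follows from the first by reversing the order. I prove the first by induction on $|X|$, the case $|X|=1$ being vacuous.

By \eqref{rates}, the numbers $\pi_{X-w}(v)-\pi_X(v)$, for $v\in X-w$, are non-negative. They sum to $\pi_X(w)$. So we may choose the first alternatives of $[X]$ and $[X-w]$ jointly, taking for each $v\in X-w$ the pair
\[
(v,v)\ \text{ with probability }\pi_X(v),\qquad (w,v)\ \text{ with probability }\pi_{X-w}(v)-\pi_X(v).
\]
After $(v,v)$, it remains to rank $X-v$ and $X-v-w$, where $w$ is maximal in $X-v$. After $(w,v)$, it remains to rank $X-w$ and $X-w-v$, where $v$ is maximal in $X-w$. In either case, couple the remainders by the induction hypothesis. Both rankings then have the right distribution. The required inequality holds for $v$ because $v$ is first in $[X-w]$, and for every other $z\neq w$ by induction.
\end{proof}

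\begin{proof}[Proof of Theorem~\ref{margins}]
Apply Lemma~\ref{step} to $\theta=\varphi\circ\delta_x$, with $\varphi$ non-decreasing. We must compare
\[
[\overline B]\;x\;[B]\qquad\text{with}\qquad[\overline B-w]\;x\;[B+w].
\]
Couple the lower parts using the first statement of Lemma~\ref{coupling}, and independently couple the upper parts using the second. In passing from the left string to the right, no member of $B$ gets closer to $x$, no member of $\overline B-w$ gets further from $x$, and $w$ moves from above $x$ to below it. So no coordinate of $\delta_x$ decreases, and $\Theta(B)\leq\Theta(B+w)$.
\end{proof}

\section{Characterising the Borda Count}\label{borda}

\begin{theorem}\label{main}
Let $m\geq3$, and let the proxy mechanism be \textup{\SUB}.
\begin{enumerate}
\item[(a)] Let $n\geq 2\cdot m!$. Suppose the voters draw their lists independently, each using either the uniform list or a loyal list with any favourite. This lottery makes the Borda count monotone at every panel profile.
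\item[(b)] There is a number $n_0$, depending only on $m$, such that if $n\geq n_0$ and $f$ is a scoring rule other than the Borda count, then no proxy choice lottery makes $f$ monotone at every panel profile.
\end{enumerate}
\end{theorem}

Part (b) covers all distributions over $\bS$, whether or not they come from lists. Together with Proposition~\ref{nopanel}, it also shows that in large electorates no lottery makes any scoring rule monotone at all profiles.

\subsection{Borda Can Be Made Monotone}

Given a random list, let $L_P$ be the first extension of $P$ on it. The main step is the following.

\begin{lemma}\label{lists}
Let $P$ and $P'=P\cup\{x\succ y\}$ be distinct partial orders. For the uniform list, and for every loyal list,
\[
L_P\dom_x L_{P'}\qquad\text{and}\qquad L_{P'}\dom_y L_P .
\]
\end{lemma}

\begin{proof}
For the uniform list, $L_P$ is a uniformly random extension of $P$, and $L_{P'}$ is distributed as $L_P$ conditioned on $x$ being above $y$. This event is favourable to $x$ and its complement is favourable to $y$, so Theorem~\ref{margins} applies.

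Now take the $F$-loyal list. Then $L_P$ has the distribution of the output of the following procedure.
\begin{quote}
Among the alternatives not yet written down, let the \emph{pivot} $p$ be the $F$-best, and let the \emph{block} $U$ consist of those which $P$ places above $p$. Write down $[U]$ and then $p$. Repeat, using independent randomness, until nothing remains.
\end{quote}
Indeed, the extensions minimising the first entry of the key are exactly those consisting of an extension of the first block, the first pivot, and an extension of the remainder. Among these, the rest of the key depends only on the order of the remainder. By induction, the extensions of least key are the possible outputs of the procedure, and the list selects one of them uniformly.

I will use the fact that $\dom_x$ is preserved when the two random rankings being compared are placed between the same independent random strings. This holds because, once those strings are fixed, the margin of $x$ over any alternative in them is a constant plus the number of positive margins of $x$ within its own block.

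Run the procedure for $P$ and for $P'$. The pivots and blocks agree unless $y$ becomes the pivot while $x$ is still unwritten.

\medskip\noindent\textbf{Case 1:} This never happens. The two outputs then have the same distribution, except within a block containing both $x$ and $y$, if there is one. Apply the result for the uniform list to that block.

\medskip\noindent\textbf{Case 2:} At some stage $y$ is the pivot and $x$ is unwritten. Let $H$ be the string written so far. Under $P$, let $U$ be the block of $y$, and let $Z$ be the set remaining after $y$ is written, so that $x\in Z$. Under $P'$, the block is $U+x$ and the remainder is $Z-x$. The two orders agree on each of these sets.

The alternative $x$ is minimal in $U+x$, since $x\succ z\succ y$ in $P$ would put $x\succ y$ in $P$. It is maximal in $Z$, since if $z\succ x$ then $z\succ y$ belongs to $P'$ by transitivity, and hence to $P$. So when the procedure runs on $Z$, either $x$ is a maximal member of some block $V$, or $x$ is a pivot with an empty block, in which case put $V=\{x\}$. In both cases, deleting $x$ from $Z$ leaves all other pivots and blocks unchanged. Hence, for suitable random strings $J$ and $T$, and with all parts independent,
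\begin{align*}
L_P&\ \text{ is distributed as }\ H\;[U]\;y\;J\;[V]\;T,\\
L_{P'}&\ \text{ is distributed as }\ H\;[U+x]\;y\;J\;[V-x]\;T.
\end{align*}

For the claim about $x$, we have
\begin{align*}
H\,[U]\,y\,J\,[V]\,T\;&\dom_x\;H\,[U]\,y\,J\,x\,[V-x]\,T\\
&\dom_x\;H\,[U]\,x\,y\,J\,[V-x]\,T\\
&\dom_x\;H\,[U+x]\,y\,J\,[V-x]\,T.
\end{align*}
The first comparison is Theorem~\ref{margins} on $V$, for the event `$x$ is first'. The second raises $x$ and keeps the order of the other alternatives. The third is Theorem~\ref{margins} on $U+x$, for the complement of `$x$ is not last'.

For the claim about $y$, use Lemma~\ref{coupling} to couple $[U]$ with $[U+x]$ and $[V]$ with $[V-x]$, keeping $H$, $J$ and $T$ the same. In passing from $L_P$ to $L_{P'}$, nothing in $H$ or $U$ gets closer to $y$, nothing in $J$, $V-x$ or $T$ gets further from $y$, and $x$ moves from below $y$ to above it. So no coordinate of $\delta_y$ increases.
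\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
At a panel profile every undecided voter delegates to a panel member, and each voter $i$'s ballot is the first extension of $P_i$ on her list.

Suppose an ordinary voter $i$ makes an $x$-improvement, and let $L$ and $L'$ be her ballots before and after it. Lemma~\ref{lists} gives $L\dom_x L'$, by its first comparison for an addition and by its second for a deletion. The other ballots are unchanged and are independent of $i$'s list, so condition on them. Under the Borda count, $x$ wins exactly when each coordinate of its margin vector in $i$'s ballot reaches a threshold determined by the other ballots and the priority order. The indicator of this event is non-decreasing, so its probability does not fall.

Suppose instead that a panel member $j$, with ranking $L$, makes an $x$-improvement. She must delete an edge $y\succ x$ with $y$ immediately above $x$ in $L$. Let $L'$ be $L$ with these two exchanged, and fix all the lists. Voter $j$ now delegates to another panel member, who holds $L$ or $L'$. She becomes a permitted proxy for nobody new. A voter who delegated to her either continues to do so or moves to the next voter in line, who is $j$'s twin and holds $L$. So the only ballots which change go from $L$ to $L'$. If $x$ won before, it still wins.
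\end{proof}

\subsection{Other Scoring Rules: An Impossibility Result}

I first record a way of reducing an election to a contest between two alternatives.

\begin{lemma}\label{padding}
Let $x\neq z$ and $h\geq4(m-2)$. There are $2h$ ballots which together give $x$ and $z$ equal totals, and leave every other alternative at least $4(s_1-s_m)$ behind.
\end{lemma}

\begin{proof}
Take $h$ pairs of ballots $xzM$ and $zxM$, where $M$ is a ranking of the other alternatives, and let each of those alternatives be last in at least four pairs. A pair gives $s_1+s_2$ points to each of $x$ and $z$, no more to any other alternative, and $2s_m$ to the last.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Suppose $d_k\neq d_{k+1}$, and suppose for a contradiction that $\sigma$ makes $f$ monotone at every panel profile. Let $d$ be the larger of these two gaps and $d'$ the smaller.

Fix a set $X$ of three alternatives. Let $R$ be a partial order which places $k-1$ of the other alternatives in a chain above $X$ and the rest in a chain below $X$, with no edges inside $X$. Its six extensions put $X$ in positions $k$, $k+1$ and $k+2$. Call position $k$ \emph{marked} if $d_k>d_{k+1}$, and call position $k+2$ marked otherwise.

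\medskip\noindent\textbf{Step 1: Elections which detect the marked position.} Let $x,z\in X$ be distinct. An extension $L$ of $R$ gives $x$ a lead over $z$ which is either at least $d$ or at most $d'$. If $d_k>d_{k+1}$, the former happens exactly when $x$ is in the marked position. Otherwise it happens exactly when $z$ is.

For every $t\geq 8m$, there are $t$ ballots which, together with $L$, elect $x$ if this lead is at least $d$ and elect $z$ if it is at most $d'$. To construct them, put $\gamma=d$ if $x$ has priority over $z$, and $\gamma=d'$ otherwise. If $t$ is odd, take one ballot with $z$ immediately above $x$ across a gap $\gamma$. If $t$ is even, take one ballot with $z$ in position $k$ and $x$ in position $k+2$, and another with $x$ immediately above $z$ across a gap $d+d'-\gamma$. Either way $z$ leads $x$ by $\gamma$. Take the remaining ballots from Lemma~\ref{padding}. Counting $L$, at most three ballots do not come from that lemma, so only $x$ or $z$ can win. The choice of $\gamma$ gives the stated outcome.

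\medskip\noindent\textbf{Step 2: Voters who are rarely chosen as proxies.} Fix an ordinary voter $i$. Write the number of other ordinary voters as $t+q\cdot m!$, where $8m\leq t<8m+m!$. Choose $n_0$ large enough to ensure $q\geq144t$, and put $\varepsilon=6t/(t+q)<1/24$.

Partition these voters uniformly at random into a set $T$ of size $t$ and groups $G_L$ of size $q$, one for each ranking $L$. For fixed $S_i$ and $L$, the first member of $T\cup G_L$ in $S_i$ lies in $T$ with probability $t/(t+q)$. By a union bound and averaging, we can fix a partition for which the following event has $\sigma$-probability at least $1-\varepsilon$: for each of the six extensions $L$ of $R$, some member of $G_L$ precedes all of $T$ in $S_i$.

Let the members of each $G_L$ submit $L$, and let the panel members submit their assigned rankings. Together these voters give all alternatives equal totals. For a partial order $Q\supseteq R$, let $M_Q$ be the ranking of the first of them in $S_i$ whose ranking extends $Q$. On the event just described, $i$'s ballot when she submits $Q$ is $M_Q$, whatever rankings the voters in $T$ submit.

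\medskip\noindent\textbf{Step 3: The contradiction.} For $u\in X$, let $p_Q(u)$ be the probability that $u$ occupies the marked position in $M_Q$. Suppose $X=\{u,v,w\}$, and that $Q\supseteq R$ and $Q'=Q\cup\{v\succ w\}$ are distinct partial orders. I claim that
\begin{equation}\label{invariant}
|p_{Q'}(u)-p_Q(u)|\leq2\varepsilon .
\end{equation}
Suppose first that $d_k>d_{k+1}$. By Step 1, we can give $T$ ballots so that $v$ wins exactly when $u$ is not in the marked position of $i$'s ballot. Changing $Q$ to $Q'$ is a $v$-improvement, so Step 2 gives $p_{Q'}(u)\leq p_Q(u)+2\varepsilon$. With other ballots for $T$, it is $w$ that wins exactly when $u$ is not in the marked position. Changing $Q'$ to $Q$ is a $w$-improvement, so $p_Q(u)\leq p_{Q'}(u)+2\varepsilon$. If $d_k<d_{k+1}$, Step 1 instead makes $v$, or $w$, win exactly when $u$ is in the marked position. This yields the same two inequalities in the opposite order.

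Name the members of $X$ as $a,b,c$ so that $p_R(c)\geq1/3$. If $d_k>d_{k+1}$, let $Q_a=R\cup\{a\succ c\}$ and $Q_b=R\cup\{b\succ c\}$; otherwise reverse these two edges. In both cases $Q=Q_a\cup Q_b$ is a partial order, and $p_{Q_a}(c)=p_{Q_b}(c)=0$. Using \eqref{invariant} twice,
\[
p_Q(a)\;\geq\;p_{Q_a}(a)-2\varepsilon\;=\;1-p_{Q_a}(b)-2\varepsilon\;\geq\;1-p_R(b)-4\varepsilon .
\]
In the same way, $p_Q(b)\geq1-p_R(a)-4\varepsilon$. Adding these gives $1\geq1+p_R(c)-8\varepsilon$. So $p_R(c)\leq8\varepsilon<1/3$, a contradiction.
\end{proof}

\section{Splitting Votes}\label{split}

Instead of drawing one compatible panel member, an ordinary voter might divide her vote equally among all of them. She then awards each alternative its expected score in a uniformly random extension of her partial order. The panel's own ballots cancel, so in this section I hold the panel fixed and count only the ordinary voters.

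\begin{definition}[Split Rule]
The \emph{split version} of a scoring rule elects the alternative with the highest total expected score, breaking ties by the priority order. It is \emph{monotone} if, whenever $x$ wins at a profile, $x$ wins at every $x$-improvement of that profile.
\end{definition}

Only expected leads matter now, and more scoring rules become monotone.

\begin{theorem}\label{cone}
Let $m\geq3$. If the gaps of a scoring rule satisfy
\begin{equation}\label{condition}
k\,d_k\leq(k+1)\,d_{k+1}\quad\text{and}\quad(m-k)\,d_k\geq(m-k-1)\,d_{k+1}\qquad(1\leq k\leq m-2),
\end{equation}
then its split version is monotone for every number of voters. If they do not, then its split version fails to be monotone for every $n\geq8m$.
\end{theorem}

For three alternatives, the rule $(1,\lambda,0)$ satisfies \eqref{condition} exactly when $1/3\leq\lambda\leq2/3$. For every $m$, the condition holds for the Borda count and for the rules with gaps $d_k=1/k$ and $d_k=1/(m-k)$. It forces all gaps to be positive, so it excludes plurality, veto and every $k$-approval rule.

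\begin{proof}
Suppose \eqref{condition} holds. Fix a partial order $P$ and distinct alternatives $x,z$, and let $\theta(L)=s_{r_L(x)}-s_{r_L(z)}$. It suffices to verify the hypothesis of Lemma~\ref{step}. That lemma then shows that neither adding an edge $x\succ y$ nor deleting an edge $y\succ x$ can reduce the expected lead of $x$ over $z$.

For a set $B\subseteq A-x$ of size $b$, put $\Psi(B)=0$ if $z\notin B$, and otherwise put
\[
\Psi(B)=\E\big(s_{m-b}-s_{m-b+r_{[B]}(z)}\big)\geq0 .
\]
Thus $\Theta(B)=\Psi(B)$ when $B\in\mathcal B$ and $z\in B$. Write $\rho_B(v)=b\,\pi_B(v)$ and $\beta_b=b\,d_{m-b}$. By the second half of \eqref{condition}, $\beta_b$ is non-decreasing in $b$. If $z\in B$, conditioning on the first alternative of $[B]$ gives $\Psi(B)=d_{m-b}+\sum_v\pi_B(v)\Psi(B-v)$, that is,
\begin{equation}\label{recursion}
\sum_v\rho_B(v)\big(\Psi(B)-\Psi(B-v)\big)=\beta_b .
\end{equation}
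Here and below, sums run over the alternatives with positive weight, which are maximal in the relevant set.

I claim that $\Psi(B)\geq\Psi(C)$ whenever $C=B-w$ with $w$ maximal in $B$. The proof is by induction on $b$. The claim is immediate if $z\notin C$, which covers $b=1$. Otherwise,
\begin{align*}
b\big(\Psi(B)-\Psi(C)\big)&=\beta_b-\sum_{v\neq w}\rho_B(v)\big(\Psi(C)-\Psi(B-v)\big)\\
&\geq\beta_b-\sum_{v\neq w}\rho_B(v)\big(\Psi(C)-\Psi(C-v)\big)\\
&\geq\beta_b-\sum_{v}\rho_C(v)\big(\Psi(C)-\Psi(C-v)\big)\;=\;\beta_b-\beta_{b-1}\;\geq\;0 .
\end{align*}
Both equalities come from \eqref{recursion}. The first inequality is the induction hypothesis for $B-v$. The second uses \eqref{rates}, together with the induction hypothesis for $C$, which makes the differences non-negative.

Now let $B,B+w\in\mathcal B$ with $w\notin B$. If $z\in B$, the claim gives $\Theta(B)\leq\Theta(B+w)$. If $z=w$, then $\Theta(B)\leq0\leq\Theta(B+w)$. If $z\in\overline B-w$, apply the claim to the reversed order and the scores $(-s_m,\dots,-s_1)$. In that setting $\beta_b=b\,d_b$, which is non-decreasing by the first half of \eqref{condition}. The claim says that removing $w$ from $\overline B$ does not increase the expected lead of $z$ over $x$, so again $\Theta(B)\leq\Theta(B+w)$. This proves the first statement.

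For the second, name the alternatives $y,c_1,\dots,c_{m-1}$, and consider partial orders containing the chain $c_1\succ\dots\succ c_{m-1}$. In an extension, $c_l$ has position $l$ if the position of $y$ exceeds $l$, and position $l+1$ otherwise.

Suppose $(m-k)d_k<(m-k-1)d_{k+1}$. Start from the chain together with the edges $c_l\succ y$ for $l<k$, and add $c_k\succ y$. The position of $y$ was uniform on $\{k,\dots,m\}$ and becomes uniform on $\{k+1,\dots,m\}$. For $l\geq k$, the expected score of $c_l$ rises by
\[
\frac{(m-l)\,d_l}{(m-k)(m-k+1)} .
\]
So this $c_k$-improvement helps $c_{k+1}$ strictly more than $c_k$.

Suppose instead that $kd_k>(k+1)d_{k+1}$. Start from the chain together with the edges $y\succ c_l$ for $l>k$, and delete $y\succ c_{k+1}$. The position of $y$ was uniform on $\{1,\dots,k+1\}$ and becomes uniform on $\{1,\dots,k+2\}$. For $l\leq k+1$, the expected score of $c_l$ rises by
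\[
\frac{l\,d_l}{(k+1)(k+2)} .
\]
So this $c_{k+1}$-improvement helps $c_k$ strictly more than $c_{k+1}$.

In either case some $x$-improvement of an order $P$ helps another alternative $z$ strictly more than $x$. Rename the alternatives so that $x$ has priority over $z$. Let one voter submit $P$, and a second submit $P$ with $x$ and $z$ exchanged. If $n$ is odd, let a third submit the empty order. Take the remaining ballots from Lemma~\ref{padding}. Then $x$ and $z$ tie ahead of all other alternatives, and $x$ wins. After the first voter's improvement, $z$ is strictly ahead of $x$.
\end{proof}

\section{Conclusion}

Harding's impossibility result treats all scoring rules alike. Once voters can randomise their proxy choices over a panel, the rules come apart. The Borda count can be made monotone, and in large electorates no other scoring rule can. If votes are split equally, the monotone rules are those satisfying \eqref{condition}, which limits how quickly the gaps may change.

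The positive result has limits. It is a guarantee about probabilities, and a particular draw of the uniform list can still reproduce the example in the introduction. It needs every ranking to be represented, which is plausible only when there are few alternatives. It also directs all delegations to the panel, so chains of delegation are short. Proposition~\ref{nopanel} shows that some restriction on profiles is unavoidable, but not that this one is the weakest possible.

Three questions remain open. Which smaller panels suffice for the Borda count? Is randomness needed at all, or is there for every $m$ a single deterministic list which makes Borda monotone at panel profiles? And which scoring rules become monotone if votes may be split unequally?

\end{document}
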